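# A Sharp Inertia Threshold for the Moving Point Projection Method under Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial forward-backward algorithm with moving point projection of Ungchittrakool, Plubtieng, Tansee and Thammasiri converges weakly for every inertial parameter $\theta\in[0,1)$ when the forward-backward operator is evaluated exactly. We ask whether it tolerates summable errors in these evaluations, as the classical forward-backward method does. Suppose that the inertia and the step size are constant, that the Mann parameters $\alpha_n$ converge to some $\bar\alpha<1$, and that the Hilbert space is infinite-dimensional. We prove that the algorithm converges weakly to a solution for all solvable problems, admissible step sizes and summable errors if and only if $\theta\le 1/4$ or $\bar\alpha>0$.

The sufficiency holds in every dimension, and it allows variable inertia and step sizes of bounded variation. For every $\theta\in(1/4,1)$ and every sequence $\alpha_n\to0$, we construct an infinite-dimensional problem and summable errors for which the distance from the iterates to the solution set tends to infinity.

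**MSC:** 47H05, 47H09, 47J25, 65K15

**Keywords:** Inclusion problem; inertial method; forward-backward algorithm; moving point projection; summable errors

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $I$ is the identity, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $[t]_+=\max\{t,0\}$. An operator $U:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2$ for all $x,y\in H$. Given such an operator and a maximally monotone $V:H\to2^H$, we consider the problem

$$\text{find}\quad z\in\Omega:=(U+V)^{-1}(0).\tag{1.1}$$

For $r>0$, put $J_r^V=(I+rV)^{-1}$ and $\Gamma_r=J_r^V(I-rU)$. The fixed point set of $\Gamma_r$ is $\Omega$.

The forward-backward method goes back to Lions and Mercier [1] and Passty [2]. Since resolvents are often computed only approximately, one studies it in the form

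$$x_{n+1}=\Gamma_{r_n}x_n+e_n.\tag{1.2}$$

If $\Omega\neq\emptyset$, $0<\inf r_n\le\sup r_n<2\alpha$ and $\sum\|e_n\|<\infty$, then (1.2) converges weakly to a solution; see Combettes [3].

In 2001, Alvarez and Attouch [4] added inertia to the proximal point method, and Lorenz and Pock [5] later treated the forward-backward method. Under suitable restrictions on the inertia, such methods also tolerate summable errors. For example, a theorem of Cortild and Peypouquet [6] gives the weak convergence of

$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1}),\\ x_{n+1}=\frac12(y_n+\Gamma_ry_n+e_n)\end{cases}\tag{1.3}$$

when $\Omega\neq\emptyset$, $0\le\theta<1/3$, $0<r<2\alpha$ and $\sum\|e_n\|<\infty$.

In 2026, Ungchittrakool et al. [7] introduced the inertial forward-backward algorithm with moving point projection. It is the case $e_n\equiv0$ of the following scheme: for $x_0,x_1\in H$ and $n\ge1$,

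$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\alpha_nx_n+(1-\alpha_n)(\Gamma_{r_n}y_n+e_n),\\ C_{n+1}=\left\{z\in H\ \middle|\ \begin{array}{r}\|z_n-z\|^2\le\|x_n-z\|^2+(1-\alpha_n)\theta_n^2\|x_n-x_{n-1}\|^2\\+2\theta_n(1-\alpha_n)\langle x_n-z,x_n-x_{n-1}\rangle\end{array}\right\},\\ x_{n+1}=P_{C_{n+1}}x_n.\end{cases}\tag{1.4}$$

For $e_n\equiv0$, they proved weak convergence to a point of $\Omega$ under the conditions

$$\begin{gathered}\Omega\ne\emptyset,\qquad 0\le\theta_n\le\theta<1,\qquad 0<\inf r_n\le\sup r_n<2\alpha,\\ 0\le\alpha_n\le1,\qquad\limsup\alpha_n<1.\end{gathered}\tag{1.5}$$

Related half-space methods tolerate several kinds of perturbation. Summable errors added after the projection are handled by quasi-Fejér arguments [8]. Relative errors in proximal subproblems are treated in [9, 10]. Bùi and Combettes [11, Theorem 4.2 and Remark 4.4] allow arbitrary bounded inertia and any vanishing perturbation of the point at which the resolvent is evaluated. In these results the half-space still contains the solution set. In (1.4), the error rotates the half-space, and an arbitrarily small error can displace $x_{n+1}$ by an amount comparable to $\|y_n-x_n\|$ (Example 4.1).

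This leads to the question studied here, which does not seem to have been raised before: *does the convergence theorem of [7] survive summable errors in the evaluation of $\Gamma_{r_n}$?* We show that it does when $\liminf\alpha_n>0$. When $\alpha_n\to0$, the step size is constant and $H$ is infinite-dimensional, it does exactly when $\theta\le1/4$. Above this value, the iterates can move infinitely far from $\Omega$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and put $G_r=\frac12(\Gamma_r-I)$. The first three lemmas are standard.

**Lemma 2.1** (Browder, Opial; see [12]). *Let $T:H\to H$ be nonexpansive and have a fixed point. If $x_n-Tx_n\to0$ and $\lim\|x_n-z\|$ exists for every fixed point $z$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Lemma 2.2** ([12, Lemma 5.31]). *Let $a_n,c_n,\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. If $a_{n+1}\le(1+\epsilon_n)a_n-c_n+\epsilon_n$ for all large $n$, then $\{a_n\}$ converges and $\sum c_n<\infty$.*

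**Lemma 2.3** (Kirszbraun–Valentine [13]; Minty, see [12, Corollary 23.9]).

1. *A nonexpansive mapping from a nonempty subset of $H$ into $H$ has a nonexpansive extension to $H$.*
2. *If $T:H\to H$ is firmly nonexpansive and $r>0$, then $T=J_r^V$ for some maximally monotone $V$.*

**Lemma 2.4.** *Let $r,s\in(0,2\alpha)$ and $x,y\in H$. Then*

1. $\langle G_rx-G_ry,x-y\rangle+\left(2-\frac r{2\alpha}\right)\|G_rx-G_ry\|^2\le0$;
2. $\|G_sx-G_rx\|\le|1-s/r|\,\|G_rx\|$.

*In particular, $\Gamma_r$ and $G_r$ are nonexpansive.*

*Proof.* We have $-\frac2rG_rx-Ux\in V(x+2G_rx)$. Put $\delta=G_rx-G_ry$ and $w=Ux-Uy$. The monotonicity of $V$ gives $\langle2\delta+rw,x-y+2\delta\rangle\le0$. Hence

$$2\langle\delta,x-y\rangle+4\|\delta\|^2\le-r\alpha\|w\|^2-2r\langle w,\delta\rangle\le\tfrac r\alpha\|\delta\|^2,$$

which is (1). With $g=G_rx$ and $g'=G_sx$, monotonicity also gives $\langle g'/s-g/r,g'-g\rangle\le0$. Thus $\|g'-g\|^2\le(s/r-1)\langle g,g'-g\rangle$, which gives (2). The last assertion follows from (1), since $2-r/(2\alpha)>1$. ∎

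## 3. Main results

We first write (1.4) explicitly. For $p,g\in H$ with $g\ne0$ and $\beta\in[0,1]$, define

$$h(p,g,\beta)=\frac{\big[(1-\beta)\|p+2g\|^2-\|p\|^2\big]_+}{4\|g\|^2}=\left[1+\frac{\langle p,g\rangle}{\|g\|^2}-\beta\frac{\|p+2g\|^2}{4\|g\|^2}\right]_+,\tag{3.1}$$

and let $h(p,0,\beta)=0$. In (1.4), put

$$p_n=y_n-x_n,\qquad g_n=G_{r_n}y_n+\tfrac12e_n,\qquad h_n=h(p_n,g_n,\alpha_n).$$

**Lemma 3.1.** *Algorithm (1.4) is well-defined for arbitrary errors, and $x_{n+1}=x_n+h_ng_n$. If $\alpha_n>0$, then $h_n\le(1-\alpha_n)/\alpha_n$.*

*Proof.* If $\alpha_n=1$, then $C_{n+1}=H$ and $h_n=0$. Otherwise, substituting $z_n=x_n+(1-\alpha_n)(p_n+2g_n)$ gives

$$C_{n+1}=\{z\in H\mid 4\langle z-x_n,g_n\rangle\ge(1-\alpha_n)\|p_n+2g_n\|^2-\|p_n\|^2\}.$$

This is $H$ if $g_n=0$ and a half-space otherwise, and the formula for $x_{n+1}$ follows. The bound follows from $\|p+2g\|^2\le\|p\|^2/(1-\beta)+4\|g\|^2/\beta$ for $0<\beta<1$. ∎

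**Theorem 3.2** (Stability). *Assume (1.5) and $\sum\|e_n\|<\infty$. Suppose that one of the following holds:*

1. $\liminf\alpha_n>0$;
2. $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;
3. *$\theta\le1/4$, $\alpha_n\to0$ and $\sum|r_{n+1}-r_n|<\infty$.*

*Then the sequence generated by (1.4) converges weakly to a point of $\Omega$.*

**Theorem 3.3** (Instability). *Let $H$ be infinite-dimensional, let $\theta_n\equiv\theta\in(1/4,1)$, and let $\{\alpha_n\}\subseteq[0,1]$ tend to $0$. Take $V=0$ and $r_n\equiv1$. There exist an $\alpha$-inverse strongly monotone operator $U$ with $2\alpha>1$ and $\Omega\ne\emptyset$, starting points $x_0=x_1$, and errors with $\sum\|e_n\|<\infty$, such that the sequence generated by (1.4) satisfies*

$$\operatorname{dist}(x_n,\Omega)\to\infty.$$

*If $\theta>1/2$, this can also be achieved with $U=0$, any prescribed constant step size, and a suitable maximally monotone $V$.*

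The two theorems immediately give the following characterization.

**Corollary 3.4.** *Let $H$ be infinite-dimensional, $\theta_n\equiv\theta\in[0,1)$, and $[0,1]\ni\alpha_n\to\bar\alpha<1$. Then (1.4) converges weakly to a solution for every solvable problem (1.1), every constant step size in $(0,2\alpha)$, all starting points and all summable errors if and only if $\theta\le1/4$ or $\bar\alpha>0$.*

We split the proofs into lemmas. The first two lead to Theorem 3.2.

**Lemma 3.5.** *Assume (1.5) and $\sum\|e_n\|<\infty$. If $\sum_{n:\,h_n>L}\|x_{n+1}-x_n\|<\infty$ for some $L>0$, then $x_n\rightharpoonup z^*$ for some $z^*\in\Omega$.*

*Proof.* Fix $z\in\Omega$. The function $\phi(u)=\|y_n+2g_n-u\|^2-\|y_n-u\|^2$ is affine with gradient $-4g_n$. If $h_n>0$, then (3.1) gives $\phi(x_{n+1})=\alpha_n\|p_n+2g_n\|^2\ge0$. Since $\|y_n+2g_n-z\|\le\|y_n-z\|+\|e_n\|$, we obtain in this case

$$4\langle g_n,x_{n+1}-z\rangle=\phi(z)-\phi(x_{n+1})\le\|e_n\|\big(2\|y_n-z\|+\|e_n\|\big).\tag{3.2}$$

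Let $R_n=\max\{1,\|x_0-z\|,\dots,\|x_n-z\|\}$, so that $\|y_n-z\|\le3R_n$. Using (3.2) when $0<h_n\le L$ and the Cauchy–Schwarz inequality when $h_n>L$, we get

$$\begin{aligned}\|x_{n+1}-z\|^2&=\|x_n-z\|^2-\|x_{n+1}-x_n\|^2+2h_n\langle g_n,x_{n+1}-z\rangle\\&\le\|x_n-z\|^2-\|x_{n+1}-x_n\|^2+\epsilon_nR_{n+1},\end{aligned}\tag{3.3}$$

where $\epsilon_n=\frac L2\|e_n\|(6+\|e_n\|)$ if $h_n\le L$ and $\epsilon_n=2\|x_{n+1}-x_n\|$ otherwise. These numbers are summable. By (3.3), $R_{n+1}^2\le R_n^2+\epsilon_nR_{n+1}$, so $R_{n+1}\le R_n+\epsilon_n$ and $\{R_n\}$ is bounded. Lemma 2.2 now shows that $\lim\|x_n-z\|$ exists and that $x_{n+1}-x_n\to0$.

Consequently $p_n\to0$ and $\{g_n\}$ is bounded. By (3.1),

$$(1-\alpha_n)\|p_n+2g_n\|^2\le\|p_n\|^2+4\|g_n\|\|x_{n+1}-x_n\|\to0,$$

so $g_n\to0$. Lemma 2.4 gives $G_{r_n}x_n\to0$ and then $G_{r_1}x_n\to0$. Apply Lemma 2.1 to $\Gamma_{r_1}$. ∎

To control the steps with large $h_n$, we introduce

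$$\rho(p,g)=\min_{0\le\lambda\le1/3}\|p-\lambda g\|,\qquad\Phi(p,g)=\|g\|^2+\tfrac94\rho(p,g)^2.$$

**Lemma 3.6.** *For every $b>1$ there exist $c,\beta_0\in(0,1)$ with the following property. Let $p,g,g'\in H$, $\beta\in[0,\beta_0]$ and $\vartheta\in[0,1/4]$. Put $d=h(p,g,\beta)g$ and $p'=\vartheta d$, and suppose that*

$$\langle g'-g,d+p'-p\rangle+b\|g'-g\|^2\le0.\tag{3.4}$$

*Then $\Phi(p',g')\le\Phi(p,g)-c\rho(p,g)^2$. Moreover, if $h(p,g,\beta)>2$, then $\|d\|^2\le4\Phi(p,g)\le18\rho(p,g)^2$.*

*Proof.* Write $h=h(p,g,\beta)$ and $\rho=\rho(p,g)$, and let $\lambda$ attain the minimum defining $\rho$. Decompose

$$p=\lambda g+u+w,\qquad u=\sigma g,\qquad w\perp g,$$

with $\lambda=\sigma=0$ if $g=0$. Then $\rho^2=\|u\|^2+\|w\|^2$. We claim that, if $\beta\le1/36$,

$$d=kg+tu+f\quad\text{with}\quad\lambda+\tfrac12\le k\le\lambda+1,\quad0\le t\le1,\quad\|f\|\le2\sqrt\beta\,\rho.\tag{3.5}$$

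This is clear if $g=0$. Otherwise $h=[1+\lambda+\sigma-\eta]_+$, where $\eta=\beta\|p+2g\|^2/(4\|g\|^2)$.

If $\eta\le1/2$, take $k=1+\lambda-\eta$. Then $h$ lies between $k$ and $k+\sigma$, so (3.5) holds with $f=0$.

If $\eta>1/2$, then $\sqrt2\|g\|<\sqrt\beta(\rho+\frac73\|g\|)$, and hence $\|g\|\le\sqrt\beta\rho$. Since $0\le h\le1+\lambda+[\sigma]_+$, we can write $h=k_0+t\sigma$ with $0\le k_0\le1+\lambda$ and $0\le t\le1$. Take $k=1+\lambda$ and $f=(k_0-k)g$. This proves (3.5).

Put $\delta=g'-g$, $\lambda'=\vartheta k\in[0,\frac13]$ and $m=k-\lambda+\lambda'\in[\frac12,\frac43]$. Then

$$\begin{aligned}d+p'-p&=mg+((1+\vartheta)t-1)u-w+(1+\vartheta)f,\\ p'-\lambda'g'&=\vartheta tu-\lambda'\delta+\vartheta f.\end{aligned}$$

We bound $\langle\delta,g\rangle$ by (3.4) and use $\rho(p',g')\le\|p'-\lambda'g'\|$. With an absolute constant $C$, this gives

$$\begin{aligned}\Phi(p',g')-\Phi(p,g)\le{}&-B\|\delta\|^2-\tfrac2m\langle\delta,\mu u-w\rangle+\tfrac94\big(\vartheta^2t^2\|u\|^2-\rho^2\big)\\&-\tfrac{b-1}m\|\delta\|^2+C\sqrt\beta\,\rho(\|\delta\|+\rho),\end{aligned}\tag{3.6}$$

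where

$$B=\frac{b+1}m-1-\frac94\lambda'^2,\qquad\mu=(1+\vartheta)t-1+\frac94m\lambda'\vartheta t.$$

Since $2m-\frac54m^2\ge\frac49$ on $[\frac12,\frac43]$,

$$m^2B\ge\frac{b-1}2+\frac49=:\frac4{9(1-c)},$$

which defines $c\in(0,1)$. We also have $\mu^2+\vartheta^2t^2\le1$. Indeed, for fixed $m$, $\lambda'$ and $\vartheta$, this expression is convex in $t$. It equals $1$ at $t=0$, and it is at most $5\vartheta^2<1$ at $t=1$ because $\frac94m\lambda'\le1$.

Maximizing over $\delta$, we see that the first line on the right of (3.6) is at most

$$\tfrac94\Big[(1-c)\big(\mu^2\|u\|^2+\|w\|^2\big)+\vartheta^2t^2\|u\|^2-\rho^2\Big]\le-\tfrac94c\Big[(1-\vartheta^2t^2)\|u\|^2+\|w\|^2\Big]\le-2c\rho^2.$$

The second line is at most $c\rho^2$ if $\beta_0$ is small enough in terms of $b$. This proves the first assertion.

If $h>2$, then $\sigma>2/3$. Thus $\|g\|\le\frac32\rho$ and $\Phi(p,g)\le\frac92\rho^2$. Finally, $\|d\|\le\frac43\|g\|+\rho\le2\Phi(p,g)^{1/2}$. ∎

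**The proof of Theorem 3.2.** We verify the hypothesis of Lemma 3.5. In case (1), $\{h_n\}$ is bounded by Lemma 3.1. In case (2), $h_n>2$ implies $\|g_n\|\le\|p_n\|$ and $\|x_{n+1}-x_n\|\le2\|p_n\|$ by (3.1).

In case (3), take $b=2-\sup r_n/(2\alpha)>1$, and let $n$ be so large that $\alpha_n\le\beta_0$. Put

$$g'=G_{r_n}y_{n+1}+\tfrac12e_n,\qquad\varphi_n=\Phi(p_n,g_n)^{1/2},\qquad\varphi_n'=\Phi(p_{n+1},g')^{1/2}.$$

Since $y_{n+1}-y_n=h_ng_n+p_{n+1}-p_n$, Lemma 2.4(1) gives (3.4). By Lemma 3.6, $\varphi_n'\le\varphi_n$, and $\varphi_n'\le(1-c/9)\varphi_n$ whenever $h_n>2$.

The function $\Phi^{1/2}$ is $2$-Lipschitz in its second argument. Lemma 2.4(2) and $\|g'\|\le\varphi_n$ give

$$\|g_{n+1}-g'\|\le|1-r_{n+1}/r_n|\,(\varphi_n+\|e_n\|)+\|e_n\|+\|e_{n+1}\|.$$

Hence $\varphi_{n+1}\le\varphi_n'+\epsilon_n(\varphi_n+1)$ with $\sum\epsilon_n<\infty$. Lemma 2.2 yields $\sum_{n:\,h_n>2}\varphi_n<\infty$. For these indices $\|x_{n+1}-x_n\|\le2\varphi_n$, so Lemma 3.5 applies. ∎

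We turn to Theorem 3.3. As in Genel and Lindenstrauss [14], we construct an orbit first and obtain the operator by extension. The main ingredient is a curve that accelerates from rest to speed at least one while almost satisfying the inequality obeyed by trajectories of a cocoercive flow.

The Gaussian curve in the next proof is borrowed from Bauschke and Tung [15], who used it to disprove strong convergence. The accumulation of small gains over many time scales has an analogue in the lower bounds for subgradient descent in [16].

For a curve $F$ and two times $\tau,\sigma$, we write $\Delta F=F(\tau)-F(\sigma)$.

**Lemma 3.7.** *There is an absolute constant $C_0$ such that, for every $\varepsilon\in(0,1)$, there exist $N\ge1$ and a smooth curve $W$ from $\mathbb R$ into a separable Hilbert space with the following properties:*

1. *$W=0$ on $(-\infty,-N]$, $\|\dot W\|\le C_0$, $\|\ddot W\|\le\varepsilon^3$ and $\|\dot W(0)\|\ge1$;*
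2. *$\langle\Delta\dot W,\Delta W\rangle+\varepsilon^{-1}\|\Delta\dot W\|^2\le\varepsilon$ for all pairs of times;*
3. *$\langle\dot W(\tau),W(0)\rangle\ge0$ for $\tau\le-4/\varepsilon$.*

*Proof.* Define $u(t)\in L^2(\mathbb R)$ by $u(t)(x)=(2/\pi)^{1/4}e^{-(x-t)^2}$. With $q=e^{-(s-t)^2/2}$,

$$\langle u(s),u(t)\rangle=q,\quad\langle u'(s),u(t)\rangle=(t-s)q,\quad\langle u'(s),u'(t)\rangle=(1-(s-t)^2)q.$$

For $A,B\ge0$, put $P=Au(s)-Bu(t)$ and $P'=Au'(s)-Bu'(t)$. Then $\|P\|^2=(A-B)^2+2AB(1-q)$ and $\|P'\|^2=\|P\|^2+2AB(s-t)^2q$. Since $(s-t)^2q\le2(1-q)$, we have

$$\langle P,P'\rangle=0,\qquad\|P'\|^2\le3\|P\|^2.\tag{3.7}$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $\psi(s)=\chi(s)e^{-4s}$. Then $\psi,\psi',\psi''$ are bounded and $\psi'\ge-4\psi$, with equality outside $[-2,-1]$. For $k\ge1$, set

$$\omega_k=4^{-k},\qquad W_k(\tau)=\omega_k^{-1}\psi(\omega_k^2\tau)\,u(\omega_k\tau).$$

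Omitting the arguments, $\dot W_k=\psi u'+\omega_k\psi'u$. Thus $\|\dot W_k\|\le C_0$, $\|\ddot W_k\|\le C_0\omega_k$ and $\|\dot W_k(0)\|\ge1$, with $C_0$ absolute. Moreover,

$$\langle\dot W_k(\tau),W_k(0)\rangle=e^{-\omega_k^2\tau^2/2}(\psi'-\tau\psi)\ge0\qquad(\tau\le-4).$$

Fix two times and put $P=\Delta(\psi u)$ and $P'=\Delta(\psi u')$. By (3.7),

$$E_k:=\langle\Delta\dot W_k,\Delta W_k\rangle+\|\Delta\dot W_k\|^2=\langle\Delta(\psi'u),P\rangle+\|\Delta\dot W_k\|^2\le C_1$$

with $C_1$ absolute. If neither time lies in $[-2\cdot16^k,-16^k]$, then $\Delta(\psi'u)=-4P$, and so $E_k\le(-4+3+16\omega_k^2)\|P\|^2\le0$. These intervals are disjoint. Therefore $\sum_{k\le K}E_k\le2C_1$ for every $K$.

Now define

$$W(\tau)=\varepsilon^{-1}K^{-1/2}\big(W_1(\varepsilon\tau),\dots,W_K(\varepsilon\tau)\big)\in L^2(\mathbb R)^K.$$

The left side of (2) is at most $2C_1/(\varepsilon K)$, and $\|\ddot W\|\le C_0\varepsilon K^{-1/2}$. All assertions hold for large $K$, with $N=2\cdot16^K/\varepsilon$. ∎

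**The construction.** The orbit has four groups of orthogonal coordinates. A slow *drift* keeps it moving. A small *zigzag* makes the cocoercivity inequalities strict, which is where $\theta>1/4$ is needed. This margin lets us insert *pulses*, which accelerate as in Lemma 3.7 and then stop abruptly. At each stop, a small error diverts part of the momentum into *storage* coordinates, where it decays very slowly.

Let $\theta$ and $\{\alpha_n\}$ be as in Theorem 3.3. Put $h_*=1/(1-\theta)$ and $\bar h=2h_*$. Since $\theta>1/4$, we can fix $b$ and $\kappa\in(0,1)$ such that

$$1<b<(\theta+\tfrac12)h_*,\qquad b<(1-\theta+\theta\kappa)h_*.\tag{3.8}$$

If $\theta>1/2$, we take $b=2$. From now on, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\theta,b,\kappa$. The number $a\in(0,1)$ is sufficiently small in terms of these. In particular,

$$\mathcal I:=[h_*-\sqrt a,\,h_*+\sqrt a]\subseteq[1,\bar h].$$

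Let $Q(v,y)=\langle v,y\rangle+b\|v\|^2$. This function is convex in $v$ and additive over orthogonal components. By Young's inequality, for $0<\varepsilon\le1/(2b)$,

$$\langle v,x\rangle+\varepsilon^{-1}\|v\|^2\le\eta\quad\Longrightarrow\quad Q(v,y)\le\eta+\varepsilon\|y-x\|^2.\tag{3.9}$$

Complex $L^2$ spaces below are regarded as real Hilbert spaces.

*Drift.* In $H_D=L^2([0,1];\mathbb C)$, let $D(\tau)(\omega)=\exp(a^3(\mathrm i\omega-\omega^2)\tau)$ and $\gamma(\tau)=\|\dot D(\tau)\|$. Direct computation gives

$$\langle\Delta\dot D,\Delta D\rangle+\frac1{2a^3}\|\Delta\dot D\|^2\le0,\qquad|\dot\gamma|\le\|\ddot D\|\le2a^3\gamma.\tag{3.10}$$

As $\tau\to\infty$, $D(\tau)\to0$ and $\gamma(\tau)$ decreases to $0$. Integrating over $\omega\le(1+\tau)^{-1/2}$ shows that

$$\gamma(\tau)\ge ca^3(1+\tau)^{-3/4}\qquad(\tau\ge0).\tag{3.11}$$

*Zigzag.* Let $A(\omega)=(e^{\mathrm i\omega}-1)/h_*$ and $B(\omega)=1+\theta-\theta e^{-\mathrm i\omega}$. At $\omega=\pi$, the function $\operatorname{Re}(\bar AB)+b|A|^2$ equals $4h_*^{-2}(b-(\theta+\frac12)h_*)<0$. Fix $\omega_0\in(0,1)$, depending only on $\theta$ and $b$, such that

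$$\operatorname{Re}(\bar AB)+b|A|^2\le-c\quad\text{on }[\pi-\omega_0,\pi+\omega_0].\tag{3.12}$$

Let $H_Z$ be the complex $L^2$ space of normalized Lebesgue measure on this interval, and put $\zeta_n(\omega)=e^{\mathrm in\omega}$. These unit vectors satisfy

$$|\langle\zeta_m,\zeta_n\rangle|=\left|\frac{\sin((n-m)\omega_0)}{(n-m)\omega_0}\right|\le1-c\qquad(m\ne n).\tag{3.13}$$

*Pulses.* For $i\ge1$, put $M_i=4^i/a$ and $\varepsilon_i=a^3/M_i^2$. Let $W^i$ and $N_i$ be given by Lemma 3.7 for $\varepsilon_i$. Choose finite sets of times $S_1,S_2,\dots$, each lying to the right of the previous one, such that:

- **(S1)** the intervals $[t-N_i-\bar h,\,t+\bar h]$, for $t\in S_i$ and $i\ge1$, are disjoint subsets of $(0,\infty)$;
- **(S2)** for $t\in S_i$, we have $M_i^2N_i^2\gamma(t)\le1$, and $\alpha_nM_i^2\le a$ for all $n\ge t/\bar h$;
- **(S3)** $2^{-i}\le\sum_{t\in S_i}\gamma(t)\le2^{1-i}$.

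To do so, start an arithmetic progression with difference $N_i+3\bar h$ so late that (S1) and (S2) hold. Its terms then satisfy $\gamma(t)\le2^{-i}$. End it as soon as the sum in (S3) reaches $2^{-i}$, which happens by (3.11).

Let $S=\bigcup_iS_i$. For $t\in S_i$, put $s_t=M_i\gamma(t)$, and let $H_t$ be a separate copy of the space containing $W^i$.

*Storage.* Fix $n_0\ge1$ such that $\alpha_n\le a$ for $n\ge n_0$, and fix integers $m_i>n_0+\max S_{i+1}+1$. Choose $\lambda_i>0$ such that

$$b\lambda_i\le1,\qquad4\bar hm_i\lambda_i\le1,\qquad M_i^2\lambda_ie^{-\lambda_in/2}\le a\gamma(\bar hn)\quad(n\ge1).\tag{3.14}$$

This is possible by (3.11), because $\lambda n^{3/4}e^{-\lambda n/2}\le C\lambda^{1/4}$. Let $\Lambda f_i=\lambda_if_i$, where $\{f_i\}$ is the standard basis of $\ell^2$.

Put $H_0=H_D\oplus H_Z\oplus\bigoplus_{t\in S}H_t$. This space is separable. After adding an unused summand to $H_0$ if necessary, we may assume that $H=H_0\oplus\ell^2$. Superscripts $D,Z,t,E$ denote components in $H_D,H_Z,H_t,\ell^2$, and the superscript $0$ denotes the component in $H_0$.

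*The orbit.* Let $\{l_n\}_{n\ge n_0}$ be any sequence in $\mathcal I$; it will be specified in Lemma 3.10. Put

$$\tau_{n_0}=0,\qquad\tau_{n+1}=\tau_n+l_n,\qquad\gamma_n=\gamma(\tau_n).$$

Then $\tau_n\le\bar hn$. By (3.10), $\gamma(\tau)=(1+O(a^3))\gamma_n$ whenever $|\tau-\tau_n|\le2\bar h$. For $t\in S$, let $n(t)$ be the first index with $\tau_n\ge t$, and call it a *stop index*. By (S1), the indices $n(t)$ are distinct, are never consecutive, and exceed $n_0+1$.

For $n\ge n_0$ and $t\in S_i$, define

$$x_n^D=D(\tau_n),\qquad x_n^Z=a\gamma_n\zeta_n,\qquad x_n^t=\begin{cases}s_tW^i(\tau_n-t),&n\le n(t),\\x_{n(t)}^t+\theta\kappa w_t,&n>n(t),\end{cases}$$

where $w_t=x^t_{n(t)}-x^t_{n(t)-1}$. Lemma 3.7(1) gives

$$s_t/2\le\|w_t\|\le Cs_t.\tag{3.15}$$

Define the jumps

$$j_{n(t)}=\theta\kappa w_t+\theta\sqrt{\kappa(1-\kappa)}\,\|w_t\|f_i\qquad(t\in S_i),$$

and let $j_n=0$ at all other indices. Set $x_{n_0}^E=0$ and $x_n=x_{n_0}$ for $n<n_0$. With $y_n=x_n+\theta(x_n-x_{n-1})$, let

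$$x_{n+1}^E=x_n^E-l_n\Lambda y_n^E+j_n^E\qquad(n\ge n_0).$$

Each $x_n$ has only finitely many nonzero pulse and storage coordinates. Finally, define $v_n$ by

$$x_{n+1}-x_n=l_nv_n+j_n\qquad(n\ge n_0).\tag{3.16}$$

The vector $v_n$ will be the exact value of $G_r$ at $y_n$. Note that $v_n^E=-\Lambda y_n^E$. Also, $v_n^t\ne0$ with $t\in S_i$ forces $t-N_i-\bar h<\tau_n<t$. Hence

$$\text{for each }n,\text{ at most one }t\text{ has }v_n^t\ne0,\text{ and this }t\text{ satisfies }\gamma(t)\le\gamma_n.\tag{3.17}$$

**Lemma 3.8.** *For every choice of $\{l_n\}\subseteq\mathcal I$, we have $\|x_n^E\|\to\infty$ and*

$$|\langle v_n,f_i\rangle|\le Ca\gamma_n/M_i\qquad(n\ge n_0,\ i\ge1).\tag{3.18}$$

*In particular, $\|v_n^E\|\le Ca\gamma_n$.*

*Proof.* Fix $i$, and let $\xi_n,\eta_n,\pi_n$ be the $f_i$-coordinates of $x_n,y_n,j_n$. Then $\pi_n\ge0$. By (3.15) and (S3), the sum $\Pi_i=\sum_n\pi_n$ satisfies $c2^i/a\le\Pi_i\le C2^i/a\le CM_i$. Since $l_n\ge1$, we have $n(t)<m_i$ for $t\in S_i\cup S_{i+1}$.

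If $0\le\xi_{n-1}\le\frac32\xi_n$, then $\xi_n/2\le\eta_n\le2\xi_n$, and therefore

$$(1-2\bar h\lambda_i)\xi_n+\pi_n\le\xi_{n+1}\le(1-\lambda_i/2)\xi_n+\pi_n.\tag{3.19}$$

As $2\bar h\lambda_i\le1/3$, this gives $0\le\xi_n\le\frac32\xi_{n+1}$. By induction, (3.19) holds for all $n\ge n_0$.

The upper estimate gives $\xi_n\le\Pi_ie^{-\lambda_i(n-m_i)/2}\le2\Pi_ie^{-\lambda_in/2}$. Since $\langle v_n,f_i\rangle=-\lambda_i\eta_n$, (3.14) yields (3.18). The lower estimate gives

$$\xi_n\ge(1-2\bar h\lambda_i)^{m_i}\Pi_i\ge\Pi_i/2\qquad\text{for }n(\max S_i)<n\le m_i.$$

As $i$ varies, these finite ranges cover all large $n$. Since $\Pi_i\to\infty$, we obtain $\|x_n^E\|\to\infty$. ∎

**Lemma 3.9.** *For every choice of $\{l_n\}\subseteq\mathcal I$, there is a mapping $G:H\to H$ such that*

$$Q(Gx-Gy,x-y)\le0\qquad(x,y\in H),\tag{3.20}$$

*$Gy_n=v_n$ for $n>n_0$, and $\emptyset\ne G^{-1}(0)\subseteq H_0$.*

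*Proof.* Fix $n>m>n_0$. Write $Q^D,Q^Z,Q^t$ for the contributions of the respective components to $Q(v_m-v_n,y_m-y_n)$, and put $\Sigma=\gamma_m^2+\gamma_n^2$.

*The drift.* The vector $v_n^D$ is the mean of $\dot D$ over $[\tau_n,\tau_{n+1}]$, and $y_n^D=D(\tau)+O(\gamma_n)$ for every $\tau$ in this interval. The same holds for $m$. Apply (3.9) to (3.10), and average over the two intervals using the convexity of $Q$. This gives

$$Q^D\le Ca^3\Sigma.\tag{3.21}$$

*The zigzag.* We have $v_n^Z=Ax_n^Z+O(a^{3/2}\gamma_n)$ and $y_n^Z=Bx_n^Z+O(a^{3/2}\gamma_n)$, and likewise for $m$. By (3.13), $\|x_m^Z-x_n^Z\|^2\ge ca^2\Sigma$. Thus (3.12) gives

$$Q^Z\le-(ca^2-Ca^{5/2})\Sigma.\tag{3.22}$$

*The pulses.* For $t\in S_i$, we claim that

$$Q^t\le C\varepsilon_is_t^2=Ca^3\gamma(t)^2.\tag{3.23}$$

To prove this, divide the component by $s_t$ and translate time so that $t=0$. Write $W=W^i$, $\varepsilon=\varepsilon_i$, $\bar n=n(t)$, and $w$ for the rescaled $w_t$. We omit the superscript $t$.

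If $m\ge\bar n$, then $v_m=v_n=0$. If $n<\bar n$, the averaging argument used for the drift, now with Lemma 3.7(1)–(2), gives the bound $C\varepsilon$.

It remains to consider $m<\bar n\le n$. Here $v_n=0$ and

$$y_n=W(\tau_{\bar n})+\nu w,\qquad\nu\in\{\theta,\ (1+\theta)\theta\kappa,\ \theta\kappa\}\subseteq[\theta\kappa,2].$$

Suppose first that $\tau_{m+1}\le-4/\varepsilon$. Use Lemma 3.7(2) with the second time below $-N_i$, together with Lemma 3.7(3). For $\tau\in[\tau_m,\tau_{m+1}]$, this gives

$$\langle\dot W(\tau),W(\tau)-W(0)\rangle+\varepsilon^{-1}\|\dot W(\tau)\|^2\le\varepsilon.$$

Since $y_m-y_n=W(\tau)-W(0)+O(1)$, (3.9) and averaging again give the bound $C\varepsilon$.

Suppose next that $\tau_{m+1}>-4/\varepsilon$, and put $v=\dot W(0)$. Then $\dot W=v+O(\varepsilon^2)$ on $[\tau_{m-1},\tau_{\bar n}]$. Hence $v_m=v+O(\varepsilon^2)$ and $y_n-y_m=Lv+O(\varepsilon)$, where

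$$L=\tau_{\bar n}-\tau_m+\nu l_{\bar n-1}-\theta l_{m-1}\le C/\varepsilon.$$

By (3.8), $L\ge(1-\theta+\theta\kappa)h_*-C\sqrt a\ge b$. Therefore $Q(v_m,y_m-y_n)=(b-L)\|v\|^2+O(\varepsilon)\le C\varepsilon$. This proves (3.23).

*The extension.* The term $Q^t$ vanishes if $v_m^t=v_n^t=0$. So (3.17) and (3.23) give $\sum_tQ^t\le Ca^3\Sigma$. Together with (3.21) and (3.22), this shows that $Q(v_m^0-v_n^0,y_m^0-y_n^0)\le0$ for small $a$.

Since $\|y+2bv\|^2=\|y\|^2+4bQ(v,y)$, the assignment $y_n^0\mapsto y_n^0+2bv_n^0$, for $n>n_0$, is well-defined and nonexpansive. By Lemma 2.3(1), it extends to a nonexpansive $T:H_0\to H_0$. Put

$$G_0=(T-I)/(2b),\qquad G=G_0\oplus(-\Lambda).$$

Then $Gy_n=v_n$ for $n>n_0$. Inequality (3.20) holds because $T$ is nonexpansive and $b\lambda_i\le1$.

*The zeros.* We have $y_n^D\to0$ and $y_n^Z\to0$. For $t\in S_i$, the sequence $\{y_n^t\}$ is eventually constant and is bounded by $Cs_tN_i$. By (S2) and (S3),

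$$\sum_i\sum_{t\in S_i}s_t^2N_i^2\le\sum_{t\in S}\gamma(t)<\infty.$$

Thus $\{y_n^0\}$ converges in norm, by dominated convergence. Moreover, $s_t\to0$ as $t\to\infty$, so $v_n^0\to0$ by (3.17). The limit of $\{y_n^0\}$ is therefore a zero of $G_0$. Since $\Lambda$ is injective, $\emptyset\ne G^{-1}(0)\subseteq H_0$. ∎

**Lemma 3.10.** *One can choose $\{l_n\}\subseteq\mathcal I$ and vectors $g_n$ such that*

$$x_{n+1}=x_n+h(y_n-x_n,g_n,\alpha_n)g_n\quad(n\ge1),\qquad\sum_{n>n_0}\|g_n-v_n\|<\infty.$$

*Proof.* Write $p_n=y_n-x_n$. For $n<n_0$, take $g_n=0$. Take $l_{n_0}=h_*$ and $g_{n_0}=(x_{n_0+1}-x_{n_0})/(1-\alpha_{n_0})$. This gives the required step because $p_{n_0}=0$.

Let $n>n_0$, and suppose that $l_{n_0},\dots,l_{n-1}$ have been chosen. They determine $p_n$ and whether $n$ is a stop index. The vectors $x_{n+1}$ and $v_n$ then depend only on $l_n$, and they do so continuously.

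*Case 1: $n$ is not a stop index.* Let $X(\tau)$ be the sum of $D(\tau)$ and the curves $s_tW^i(\tau-t)\in H_t$, taken over all $i$ and all $t\in S_i$ with $t>\tau_n$. By (S1), at most one of these curves is nonzero on $[\tau_n-\bar h,\tau_n+\bar h]$. Since $s_t\varepsilon_i^3\le a^3\gamma_n$, we have $\|\ddot X\|\le Ca^3\gamma_n$ there.

Put $u=\dot X(\tau_n)$, so that $\|u\|\ge\gamma_n$. No point of $S$ lies in $(\tau_{n-1},\tau_n]$. The zigzag and storage components of $v_{n-1}$ and $v_n$ are $O(a\gamma_n)$. Thus, uniformly in $l_n\in\mathcal I$,

$$v_n=u+O(a\|u\|),\qquad p_n=\theta l_{n-1}u+O(a\|u\|)+\theta j_{n-1}.$$

If $n-1=n(t)$ with $t\in S_i$, then $\|j_{n-1}\|\le CM_i\gamma_n$ and $v_n^t=0$. In that case (3.18) and (S2) give

$$|\langle j_{n-1},v_n\rangle|+\alpha_n\|j_{n-1}\|^2\le Ca\gamma_n^2.$$

Otherwise $j_{n-1}=0$. In both cases, (3.1) and $\alpha_n\le a$ yield

$$h(p_n,v_n,\alpha_n)=1+\theta l_{n-1}+O(a).$$

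Since $1+\theta h_*=h_*$, this value differs from $h_*$ by at most $\theta\sqrt a+Ca\le\sqrt a$. Hence $l_n\mapsto h(p_n,v_n,\alpha_n)$ maps $\mathcal I$ continuously into itself. Choose $l_n$ to be a fixed point, and take $g_n=v_n$. The required identity is then (3.16).

*Case 2: $n=n(t)$ with $t\in S_i$.* Take $l_n=h_*$, and write $M=M_i$, $u=\dot D(\tau_n)$ and $d=x_{n+1}-x_n$. By (S1), no other pulse moves at steps $n-1$ and $n$. Therefore

$$p_n=\theta(w_t+q),\qquad d=j_n+q',$$

where $q$ and $q'$ are orthogonal to $H_t$ and both equal $h_*u+O(\sqrt a\,\gamma_n)$. By (3.15) and (3.18), their inner products with $j_n$ are $O(a\gamma_n^2)$. The jump was defined so that $\|j_n\|^2=\theta^2\kappa\|w_t\|^2=\langle\theta w_t,j_n\rangle$. Consequently,

$$\|d\|^2-\langle p_n,d\rangle=\big((1-\theta)h_*^2+O(\sqrt a)\big)\gamma_n^2.$$

Also, (3.15) gives $cM\gamma_n\le\|d\|\le CM\gamma_n$ and $\|p_n\|\le CM\gamma_n$. Since $1/M\le a$, it follows that

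$$0<\sigma_0:=1-\frac{\langle p_n,d\rangle}{\|d\|^2}\le\frac C{M^2}<\frac1M.$$

For $\sigma>0$, (3.1) reads

$$\sigma\,h(p_n,\sigma d,\alpha_n)=\left[1+\sigma-\sigma_0-\alpha_n\frac{\|p_n+2\sigma d\|^2}{4\sigma\|d\|^2}\right]_+.$$

At $\sigma=\sigma_0$, this is at most $1$. At $\sigma=1/M$, it is at least $1+(1-Ca)/M>1$, because $\alpha_nM^2\le a$. So it equals $1$ for some $\sigma\in[\sigma_0,1/M]$. The vector $g_n=\sigma d$ gives the required step, and

$$\|g_n-v_n\|\le\|d\|/M+\|v_n\|\le C\gamma(t).$$

Summing over $t\in S$ and using (S3) finishes the proof. ∎

**The proof of Theorem 3.3.** Take $\{l_n\}$ and $\{g_n\}$ from Lemma 3.10 and the corresponding $G$ from Lemma 3.9. Put $e_n=2(g_n-Gy_n)$. Then $\sum\|e_n\|<\infty$.

By (3.20), $U=-2G$ is $\alpha$-inverse strongly monotone with $2\alpha=b>1$. For $V=0$ and $r=1$, we have $G_r=G$ and $\Omega=G^{-1}(0)\ne\emptyset$. By Lemmas 3.1 and 3.10, $\{x_n\}$ is the sequence generated by (1.4). Since $\Omega\subseteq H_0$, Lemma 3.8 gives

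$$\operatorname{dist}(x_n,\Omega)\ge\|x_n^E\|\to\infty.$$

If $\theta>1/2$, then $b=2$, and (3.20) says that $I+2G$ is firmly nonexpansive. Given $r>0$, Lemma 2.3(2) provides a maximally monotone $V$ with $J_r^V=I+2G$. With $U=0$, we again have $G_r=G$, and the same orbit proves the last assertion. ∎

## 4. Examples

**Example 4.1.** Let $H=\mathbb R^2$, $U=V=0$, $\alpha_n=0$ and $y_n-x_n=(1,0)$. If $e_n=0$, then $x_{n+1}=x_n$. If $e_n=(2\epsilon,2\epsilon)$ with $\epsilon>0$, Lemma 3.1 gives

$$x_{n+1}-x_n=(\tfrac12+\epsilon)(1,1).$$

Thus a single step of (1.4) can be discontinuous in the error, for any positive inertia. This is why Theorem 3.2(3) requires more than the usual quasi-Fejér argument.

**Example 4.2.** The experiments in [7] use

$$\theta_n=\min\left\{\frac1{n^2\|x_n-x_{n-1}\|},\frac12\right\}$$

when $x_n\ne x_{n-1}$, together with $\alpha_n=1/(100n+1)$ or $\alpha_n=0.1+1/(100n+1)$. By Theorem 3.2(2), these choices tolerate summable errors. The exact theory of [7] also permits the simpler choice $\theta_n\equiv1/2$. With this choice, the second sequence $\{\alpha_n\}$ remains stable by Theorem 3.2(1), whereas the first fails on some infinite-dimensional problem by Theorem 3.3.

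**Remark 4.3.** Let $\alpha_n\equiv0$ and $\theta_n\equiv\theta$. Method (1.3) is $x_{n+1}=x_n+g_n+p_n$. Whenever (1.4) moves, it takes the same step with $p_n$ replaced by its orthogonal projection onto the line spanned by $g_n$. With exact evaluations, (1.4) converges for all $\theta<1$. However, for $1/4<\theta<1/3$, method (1.3) always tolerates summable errors and (1.4) does not.

## 5. Conclusion

We determined when the inertial forward-backward algorithm with moving point projection tolerates summable evaluation errors, for constant inertia, constant step sizes and convergent Mann parameters in an infinite-dimensional Hilbert space. A Mann limit in $(0,1)$ gives stability for every $\theta<1$. If the limit is zero, stability holds exactly for $\theta\le1/4$, and above this value the distance to the solution set can tend to infinity. The construction uses infinitely many dimensions, and we do not know whether instability can occur for some $\theta<1$ in finite dimension.

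## References

[1] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis 16 (1979) 964–979.

[2] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, Journal of Mathematical Analysis and Applications 72 (1979) 383–390.

[3] P.L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, Optimization 53 (2004) 475–504.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Analysis 9 (2001) 3–11.

[5] D. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, Journal of Mathematical Imaging and Vision 51 (2015) 311–325.

[6] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, Journal of Optimization Theory and Applications (2025). https://doi.org/10.1007/s10957-024-02600-5.

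[7] K. Ungchittrakool, S. Plubtieng, H. Tansee, P. Thammasiri, An inertial forward-backward algorithm with moving point projection method for solving monotone inclusion problems, Bangmod International Journal of Mathematical and Computational Science 12 (2026) 1–20.

[8] P.L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 115–152.

[9] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, Journal of Convex Analysis 6 (1999) 59–70.

[10] M. Marques Alves, M. Geremia, R.T. Marcavillaca, A relative-error inertial-relaxed inexact projective splitting algorithm, arXiv:2002.07878 (2020).

[11] M.N. Bùi, P.L. Combettes, Warped proximal iterations for monotone inclusions, Journal of Mathematical Analysis and Applications 491 (2020) 124315.

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second edition, Springer, 2017.

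[13] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, American Journal of Mathematics 67 (1945) 83–93.

[14] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel Journal of Mathematics 22 (1975) 81–86.

[15] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[16] N.J.A. Harvey, C. Liaw, Y. Plan, S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, Proceedings of the 32nd Conference on Learning Theory, 2019.
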